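# Generalization Fails Before Training Does: The Exact Outer-Stepsize Threshold of DiLoCo

Claude

*Autonomous unpublished manuscript*

## Abstract

DiLoCo multiplies the average displacement of $H$ local steps of size $\eta_l$ by an outer stepsize $\eta$, which may exceed one. For convex $L$-smooth losses, a round is known to be nonexpansive when $\Lambda:=L\eta_l(1+(\eta-1)H)\le2$. We show that this sufficient condition is the exact threshold for generalization. For every $\Lambda>2$ we construct a smooth convex problem, in dimension linear in the sample size, on which the method fits its training data but has population excess risk $\Omega(1/\log^2N)$. Here $N\le H$ is the local sample size, and $H$ and the number of workers are polynomial in $N$. No stopping rule or averaging of the server iterates avoids this bound. The bound is tight on an interval above the threshold. Although distances between pairs of runs can grow exponentially there, the variance of six points, three consecutive iterates from each run, never increases. Consequently, the training guarantee is unchanged as $\Lambda$ crosses $2$, while the worst-case excess risk jumps from $O(N^{-1/2})$ to $\Theta(1/\log^2N)$.

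## 1 Introduction

Local-update methods such as DiLoCo [5] have two stepsizes. Each worker runs SGD with stepsize $\eta_l$, and the server scales the mean displacement by $\eta$. Recent theory gives reasons to take $\eta>1$. Khaled et al. [9] show that it can compensate for a small inner stepsize. Liang et al. [11] choose $\eta=\sqrt{MH}$, with $M$ workers, to obtain their excess-risk bound for DiLoCo with error feedback.

The stability analysis in [11] rests on a co-coercivity inequality for the accumulated local update. It implies that an uncompressed round is nonexpansive whenever

$$\eta\le\eta_*:=\frac{2/(L\eta_l)+H-1}{H},\qquad\text{equivalently}\qquad\Lambda:=L\eta_l\bigl(1+(\eta-1)H\bigr)\le2\tag{1}$$

[11, Lemma D.9 and Appendix C.3]. This condition looks pessimistic. On quadratic losses with a common Hessian and $\eta_l\le1/L$, every $\eta\le2$ is nonexpansive, whereas $\eta_*\to1$ as local runs get longer. Even when expansion is possible, a single fixed loss might be unable to sustain it. And an unstable algorithm can still generalize.

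*What happens to the test risk when the outer stepsize passes $\eta_*$?*

We answer this question for SGD at both levels, without compression.

- **The threshold is exact** (Theorem 4.7). For every $\Lambda>2$, a smooth convex loss can write a tiny fingerprint of the training set into the model. The outer steps then amplify it in logarithmically many rounds, without raising the training loss.
- **Training survives the threshold** (Theorems 4.4 and 4.6). For $H\ge2$, a six-point Lyapunov function replaces nonexpansiveness on an interval above $\Lambda=2$. It gives the same training bound on both sides.
- **The rate just above the threshold is $\Theta(1/\log^2N)$** (Corollary 4.8). The local sample size needed for excess risk $\varepsilon$ changes from $O(\varepsilon^{-2})$ to $\exp(\Theta(\varepsilon^{-1/2}))$.

**Table 1:** Results for $\eta>1$ and convex smooth losses. The last three rows use the regime of Corollary 4.8 and the best horizon.

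| Result | Stepsizes | Conclusion |
|---|---|---|
| Khaled et al. [9] | $\Lambda\le1/4$ | Optimization bound |
| Liang et al. [11, Thm. 4.11] | $L\eta\eta_lH\le1/32$ | On-average stability |
| Prop. 4.3, Thm. 4.6 | $1\le\Lambda\le2$ | Training and test excess $O(N^{-1/2})$ |
| Thms. 4.6, 4.7 | $2<\Lambda\le2+c_\eta$ | Training $O(N^{-1/2})$, test $\Theta(\log^{-2}N)$ |
| Thm. 4.7 | Any fixed $\Lambda>2$ | Test $\Omega(\log^{-2}N)$ |

## 2 Related work

**Outer optimizers.** The quantity $\Lambda$ appears in the convergence condition of [9]. The constant in (1) agrees with the composition rule for averaged operators [4]. Huang, Ryu and Yin [8] showed that rule to be tight for pairs of general operators using planar geometry. Our amplifier also uses a planar spiral, but it must be generated by the gradient of one convex function in every round. Charles and Rush [3] showed that pseudo-gradients need not be gradients. Sharma et al. [15] characterize mean-square dynamical stability of outer momentum on random quadratics. These works do not treat overfitting.

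**Stability and generalization.** The coupling argument of Hardt, Recht and Singer [7] has been extended to local SGD [10, 17] and to Lookahead with outer stepsize at most one [21]. Lower bounds for ordinary SGD on smooth losses are polynomial in the sample size [20]. Attia and Koren [2] proved exponential growth of uniform instability for Nesterov's method, which is the closest precedent for our amplification. Shin and Park [16] study the loss of generalization caused by rounding.

Our lower bound borrows three devices from work on losses without a smoothness bound: Feldman's nearly orthogonal code [6], steering an iterate that has memorized the sample [1, 12, 14], and waiting until every example has been drawn [19]. We combine them with smooth convex interpolation [18]. Our upper bound is related in spirit to time-uniform error estimates for discretized gradient flows [13], which also use more than monotonicity.

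## 3 Preliminaries

### 3.1 Problem formulation

Each of $M$ workers holds a set $\mathcal S_m$ of $N$ examples. All $n=MN$ examples are drawn independently from one distribution. We write $F(x)=\mathbb Ef(x;\xi)$ for the population risk, $F_{\mathcal S_m}$ for the empirical risk of worker $m$, and $F_{\mathcal S}$ for the average of the $F_{\mathcal S_m}$.

### 3.2 Algorithm

Starting from $x_0=0$, round $t$ sets $x^{(m)}_{t,0}=x_t$ and computes

$$x^{(m)}_{t,h+1}=x^{(m)}_{t,h}-\eta_l\nabla f\bigl(x^{(m)}_{t,h};\xi^{(m)}_{t,h}\bigr),\qquad x_{t+1}=x_t-\frac\eta M\sum_m\bigl(x_t-x^{(m)}_{t,H}\bigr).$$

Each $\xi^{(m)}_{t,h}$ is a fresh uniform draw from $\mathcal S_m$. The output is $\bar x_T=T^{-1}\sum_{t<T}x_t$. This is Algorithm 2 of [11] with SGD at both levels and the identity compressor.

**Definition 3.1 (Round map).** Fix a convex $L$-smooth function for each pair $(m,h)$, and run one round from $x$ using these functions. Let $\Delta x$ be the mean displacement. The *round map* is $Rx=x-\eta\Delta x$.

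### 3.3 Generalization

The generalization gap is $\epsilon_{\rm gen}=\mathbb E[F(\bar x_T)-F_{\mathcal S}(\bar x_T)]$. For a population minimizer $x^\star$, the excess risk $\mathbb EF(\bar x_T)-F(x^\star)$ is the sum of $\epsilon_{\rm gen}$ and the *training excess* $\mathbb E[F_{\mathcal S}(\bar x_T)-F_{\mathcal S}(x^\star)]$.

## 4 Main results

Technical lemmas are in Appendix A and proofs are in Appendix B.

### 4.1 Assumptions

**Assumption 4.1.** Every $f(\cdot;\xi)$ is nonnegative, convex, $1$-smooth and $1$-Lipschitz. The risk $F$ has a minimizer with $\|x^\star\|\le1$.

Throughout, $L=1$, $\eta>1$ and $0<\eta_l\le1$. Set

$$\tau=\eta_lH,\qquad w=\eta-1+1/H.$$

Then $\Lambda=\tau w$ and $\eta-\eta_*=w(1-2/\Lambda)$.

*Remark 4.2 (Normalization).* Replacing $f$ by $LD^2f(\cdot/D)$ and $\eta_l$ by $\eta_l/L$ restores general scales and multiplies all risks by $LD^2$. Assumption 4.1 implies the variance and heterogeneity assumptions of [11]. The identity compressor is $\alpha$-approximate for every $\alpha$, so our lower bound also limits any guarantee stated for all such compressors.

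### 4.2 Stability analysis

The following baseline is a direct consequence of (1) and the argument of [7].

**Proposition 4.3 (Below the threshold).** *Under Assumption 4.1, if $\Lambda\le2$ then $|\epsilon_{\rm gen}|\le\eta\tau T/n$.*

Above the threshold, the distance between two runs is no longer monotone. We replace it by

$$\mathcal V(x,x')=\sum_{1\le i<j\le6}\|z_i-z_j\|^2,\qquad(z_1,\dots,z_6)=(x,Rx,R^2x,x',Rx',R^2x').$$

**Theorem 4.4 (Six-point inequality).** *For each $\eta>1$ there are $c_\eta\in(0,1]$ and $c,C>0$, depending only on $\eta$, with the following property. If $H\ge2$ and $1\le\Lambda\le2+c_\eta$, then every round map satisfies*

$$\mathcal V(Rx,Rx')\le\mathcal V(x,x')-c\,\langle\Delta x-\Delta x',x-x'\rangle\le\mathcal V(x,x').\tag{2}$$

*In particular, $\sup_t\|R^tx-R^tx'\|\le C(\|x-x'\|+\|x'-Rx'\|)$.*

*Remark 4.5 (Where the logarithm comes from).* By Theorem 4.4, two nearby runs can separate only by about the length of their current outer step. A polynomially small perturbation needs order $\log N$ rounds to become visible. By then the outer step has length $O(1/\log N)$. Smoothness converts this distance into excess risk $O(1/\log^2N)$.

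### 4.3 Generalization analysis

**Theorem 4.6 (Upper bounds across the threshold).** *Suppose Assumption 4.1 holds, $\nu:=\min\{N,H\}\ge2$, and $1\le\Lambda\le2+c_\eta$. Then for all $M$ and $T$, with $C$ depending only on $\eta$,*

$$\mathbb E[F_{\mathcal S}(\bar x_T)-F_{\mathcal S}(x^\star)]\le C\Bigl(\frac1T+\frac T\nu\Bigr),\tag{3}$$

$$\mathbb EF(\bar x_T)-F(x^\star)\le C\Bigl(\frac1T+\frac{T^2}\nu+\frac1{\log^2\nu}\Bigr).\tag{4}$$

**Theorem 4.7 (Overfitting above the threshold).** *Let $\Lambda>2$, let $M,N,H\ge1$, and put $\bar K=(1+N/H)\log(2nH)$. There is a problem in dimension $48n+1$ that satisfies Assumption 4.1 and has $F(x^\star)=0$, on which, with probability at least $1-1/(4n)$,*

$$F_{\mathcal S}(x_t)\le\frac C{n\bar K^2}\quad\text{for all }t\ge C\bar K,\qquad F(x)\ge\frac c{\bar K^2}\quad\text{for all }x\in\operatorname{conv}\{x_t:t\ge0\}.$$

*The constants $c,C>0$ depend only on $\eta$ and $\Lambda$.*

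The problem depends on the stepsizes and on $M,N,H$, but not on the horizon. The second inequality covers every stopping rule and every average of server iterates, including those selected with a validation set.

**Corollary 4.8 (Phase transition).** *Fix $\eta>1$, $\Lambda\ge1$ and $p\ge1$. Let $N\to\infty$ with $H\ge N$ and $MH\le N^p$. Let $\mathcal E_N$ be the infimum over $T$ of the worst-case excess risk under Assumption 4.1. Then*

$$\mathcal E_N=\begin{cases}O(N^{-1/2}),&\Lambda\le2,\\ \Theta(\log^{-2}N),&2<\Lambda\le2+c_\eta,\\ \Omega(\log^{-2}N),&\Lambda>2+c_\eta.\end{cases}$$

*Proof.* For the first case, combine Proposition 4.3 and (3) at $T=\lceil\sqrt N\rceil$. For the upper bound in the second, use (4) at $T=\lceil N^{1/3}\rceil$. Both lower bounds follow from Theorem 4.7, since $\bar K=O(\log N)$ and $F\ge0$. □

*Remark 4.9 (Short local runs).* The threshold is also exact for each fixed $H$ and $N$ as $M\to\infty$. Take $T=\lceil\sqrt n\rceil$. For $\Lambda\le2$, the gap is $O(n^{-1/2})$. On the problem of Theorem 4.7 we always have $F_{\mathcal S}(x_t)\le\|x_t-x^\star\|\le1+\eta\tau t$, so $\mathbb EF_{\mathcal S}(\bar x_T)=O(\bar K^2/T+T/n)$. The gap for $\Lambda>2$ is therefore $\Omega(1/\log^2n)$.

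## 5 Conclusion

The nonexpansiveness condition $\Lambda\le2$ marks the exact limit of polynomial generalization rates for DiLoCo on smooth convex losses. Just beyond it, the training guarantee persists while the worst-case excess risk becomes $\Theta(1/\log^2N)$. Our matching upper bound covers only an interval above the threshold, and we have not optimized its width. The exact rate for larger $\Lambda$ remains open. So does the regime with few workers and $H\ll N$, where Theorem 4.7 is weak.

## A Technical lemmas

### A.1 Round maps

Multiply the functions in Definition 3.1 by $\tau$. They become $\tau$-smooth, and the local stepsize becomes $1/H\le1/\tau$. Each local step is nonexpansive, so $R$ is $(2\eta-1)$-Lipschitz. When $1\le\Lambda\le3$, we have $1/\eta\le\tau\le3/(\eta-1)$. In this subsection and in B.2–B.3, constants $c,C$ depend only on $\eta$.

We use arrays $u=(u_{m,h})$ of vectors, with the inner product averaged over $m\in[M]$ and $0\le h<H$. Write $\bar u$ for the mean entry and $u^\perp=u-\bar u$. Define

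$$(W_0u)_{m,h}=\frac1H\sum_{j<h}u_{m,j},\qquad W=\tau^{-1}I+W_0.$$

Cauchy–Schwarz gives $\|W_0\|\le1$. Let $g(x)$ be the array of rescaled gradients in the round started at $x$. Then $\Delta x=\overline{g(x)}$, and the array of local iterates is $x-W_0g(x)$. Put $p(x)=x-Wg(x)$.

Consider a convex $\tau$-smooth function $\phi$ and points $z_i$ with gradients $g_i$. Set $p_i=z_i-g_i/\tau$ and $\phi_i=\phi(z_i)-\|g_i\|^2/(2\tau)$. The standard inequality $\phi(z_i)\ge\phi(z_j)+\langle g_j,z_i-z_j\rangle+\|g_i-g_j\|^2/(2\tau)$ reads

$$B_{ij}:=\phi_i-\phi_j-\langle g_j,p_i-p_j\rangle\ge0.$$

Expanding the definition gives

$$\langle g_i-g_j,p_k-p_l\rangle=B_{li}+B_{kj}-B_{ki}-B_{lj}.\tag{5}$$

In particular, $\langle g_i-g_j,p_i-p_j\rangle=B_{ij}+B_{ji}\ge0$. For $u=g(x)-g(x')$, define the *slack*

$$\sigma(x,x')=\langle u,p(x)-p(x')\rangle+\frac{\|u^\perp\|^2}{2\tau}.$$

Both summands are nonnegative.

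**Lemma A.1 (Two points).** *For every $\Lambda$, with $u=g(x)-g(x')$,*

$$\langle\bar u,x-x'\rangle=\langle u,p(x)-p(x')\rangle+\langle u,Wu\rangle\ge\frac{\|u\|^2}{2\tau},\tag{6}$$

$$\|Rx-Rx'\|^2\le\|x-x'\|^2-2\eta\,\sigma(x,x')+\eta(\eta-\eta_*)\|\bar u\|^2.\tag{7}$$

*Proof.* The equality in (6) follows from the definition of $p$. Let $\bar u_m$ be the mean over $h$ at worker $m$. Then

$$\langle u,Wu\rangle=\Bigl(\frac1\tau-\frac1{2H}\Bigr)\|u\|^2+\frac1{2M}\sum_m\|\bar u_m\|^2.$$

Since $\tau\le H$, this is at least $\|u\|^2/(2\tau)$. By Jensen's inequality it is also at least $\|u^\perp\|^2/(2\tau)+\eta_*\|\bar u\|^2/2$. Hence $\langle\bar u,x-x'\rangle\ge\sigma(x,x')+\eta_*\|\bar u\|^2/2$. Expanding $\|x-x'-\eta\bar u\|^2$ gives (7). □

Lemma A.1 is Lemma D.9 of [11] with its slack retained. The next lemma shows that the slack cannot be small for all pairs among two points and their images.

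**Lemma A.2 (Four points).** *Let $H\ge2$ and $1\le\Lambda\le3$. Let $S$ be the sum of $\sigma$ over the six pairs from the list $(x,x',Rx,Rx')$. Then*

$$\|\Delta x-\Delta x'\|^2+\|\Delta Rx-\Delta Rx'\|^2\le CS.$$

*Proof.* Let $u=g(x)-g(x')$ and $v=g(Rx)-g(Rx')$. Then $\|u^\perp\|^2+\|v^\perp\|^2\le2\tau S$. Define

$$q=[p(x)-p(x')]-[p(Rx)-p(Rx')]=\eta\bar u-W(u-v).$$

Fix $(m,h)$. All four runs use the same function at this position. Let $S_{m,h}$ be the sum of $B_{ij}$ over ordered pairs of their four local iterates. The mean of $S_{m,h}$ is at most $S$, and (5) gives

$$|\langle u_{m,h},q_{m,h}\rangle|\le S_{m,h},\qquad|\langle v_{m,h},q_{m,h}\rangle|\le S_{m,h}.$$

With $\gamma_h=1/\tau+h/H$, set

$$\hat q_{m,h}=(\eta-\gamma_h)u_{m,h}+\gamma_hv_{m,h},\qquad q^\circ_{m,h}=(\eta-\gamma_h)\bar u+\gamma_h\bar v.$$

The previous display gives $|\langle\hat q,q\rangle|\le CS$. The operator $W$ multiplies a constant array by $\gamma_h$, so both $q$ and $\hat q$ lie within $C\sqrt S$ of $q^\circ$. Therefore $\|q^\circ\|^2\le CS+C\sqrt S\|q^\circ\|$, which implies $\|q^\circ\|^2\le CS$.

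Finally, with $\bar\gamma$ the mean of the $\gamma_h$,

$$\|q^\circ\|^2=\|\eta\bar u+\bar\gamma(\bar v-\bar u)\|^2+\frac{1-H^{-2}}{12}\|\bar v-\bar u\|^2.$$

The last coefficient is at least $1/16$. This bounds $\|\bar v-\bar u\|$ by $C\sqrt S$, and then $\|\bar u\|$ and $\|\bar v\|$ as well. □

**Lemma A.3 (Local gradient descent).** *Let $1\le\Lambda\le3$. Suppose every local step uses the same convex $\tau$-smooth function $\phi$, with minimizer $x^\star$ and minimum $\phi^\star$. Then*

$$\phi(x)-\phi^\star\le C\langle\Delta x,x-x^\star\rangle,\tag{8}$$

$$\|\Delta x\|^2\le\|g(x)\|^2\le\min\bigl\{2(\phi(x)-\phi^\star),\ C\|\Delta x\|^2\bigr\}.\tag{9}$$

*Proof.* Let $y=x-\Delta x$ be the local endpoint. Each gradient step decreases $\phi$, and it decreases the squared distance to $x^\star$ by at least $2/H$ times the new suboptimality. Hence

$$2\langle\Delta x,x-x^\star\rangle=\|x-x^\star\|^2-\|y-x^\star\|^2+\|\Delta x\|^2\ge2(\phi(y)-\phi^\star)+\|\Delta x\|^2.$$

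For any two points, smoothness and $\|\nabla\phi(y)\|^2\le2\tau(\phi(y)-\phi^\star)$ give

$$\phi(x)-\phi^\star\le2(\phi(y)-\phi^\star)+\tau\|x-y\|^2.\tag{10}$$

This proves (8). Gradient norms do not increase along gradient descent, so $\|\nabla\phi(y)\|\le\|g(x)\|$. The descent lemma and smoothness then yield

$$\tfrac12\|g(x)\|^2\le\phi(x)-\phi(y)\le\|g(x)\|\|\Delta x\|+\tfrac\tau2\|\Delta x\|^2.$$

Together with Jensen's inequality, this proves (9). □

### A.2 Interpolation and amplification

The next lemma is a form of the interpolation theorem of [18].

**Lemma A.4 (Interpolation).** *Let $(X_i,G_i,\phi_i)$ be any family with $\|G_i\|\le G$, and put $P_i=X_i-G_i/\ell$. Suppose $\phi_i-\phi_j-\langle G_j,P_i-P_j\rangle\ge0$ for all $i,j$. Then some convex, $\ell$-smooth, $G$-Lipschitz function $\Phi$ satisfies $\nabla\Phi(X_i)=G_i$ for all $i$.*

*Proof.* The function $\phi(P)=\sup_j\{\phi_j+\langle G_j,P-P_j\rangle\}$ is finite, convex and $G$-Lipschitz, and $G_i\in\partial\phi(P_i)$. Take its Moreau envelope $\Phi(X)=\min_P\{\phi(P)+\frac\ell2\|X-P\|^2\}$. At $X_i$ the minimum is attained at $P_i$. □

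**Lemma A.5 (Expanding spiral).** *Let $2/w<\ell_1\le H$ and*

$$\theta=\min\Bigl\{\frac14\Bigl(1-\frac2{\ell_1w}\Bigr),\frac1{32\eta}\Bigr\}.$$

*Choose $\lambda\in\mathbb C$ with $|\lambda|=\theta$ and $\operatorname{Re}\lambda=\theta^2/\ell_1$. Then $|1-\lambda/H|\le1$, and $\rho=1-\eta+\eta(1-\lambda/H)^H$ satisfies*

$$|\rho|^2\ge1+2\eta(\eta-1)\theta^3,\qquad|\rho-1|\le1/16.$$

*Proof.* Such a $\lambda$ exists because $\theta<2/\eta<\ell_1$. We have $|1-\lambda/H|^2=1-\theta^2(2/\ell_1-1/H)/H\le1$. Let $P=(1-\lambda/H)^H$. Bernoulli's inequality gives $|P|^2\ge1-\theta^2(2/\ell_1-1/H)$. The binomial expansion gives $|P-1+\lambda|\le\theta^2$. Thus $|\rho-1|\le2\eta\theta\le1/16$, and

$$|\rho|^2=1+\eta(|P|^2-1)+\eta(\eta-1)|P-1|^2\ge1+\eta\theta^2w\Bigl(1-\frac2{\ell_1w}-2\theta\Bigr).$$

The last bracket is at least $2\theta$, and $w\ge\eta-1$. □

## B Proofs of the main results

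### B.1 Proof of Proposition 4.3

Replace one example, and run both datasets with the same indices. Since $\eta\le\eta_*$, inequality (7) shows that each realized round map is nonexpansive. At a common starting point, the two round maps differ by at most $2\eta\eta_l/M$ times the number of draws of the replaced position. That number has mean $H/N$. Hence $\mathbb E\|x_t-x_t'\|\le2\eta\tau t/n$ and $\mathbb E\|\bar x_T-\bar x_T'\|\le\eta\tau T/n$.

By exchangeability, $\epsilon_{\rm gen}$ equals the expected difference between the two outputs' losses on the removed example, averaged over positions. The Lipschitz bound finishes the proof. □

### B.2 Proof of Theorem 4.4

Assume $1\le\Lambda\le3$, and let $S_6=\sum_{i<j}\sigma(z_i,z_j)$. Apply Lemma A.2 to the pairs $(x,x')$, $(x,Rx)$ and $(x',Rx')$. In each case $S\le2S_6$. We obtain $\|\Delta z_i-\Delta z_j\|^2\le CS_6$ for the index pairs $14,12,23,45,56$. These form a spanning tree, so

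$$\sum_{i<j}\|\Delta z_i-\Delta z_j\|^2\le C_0S_6$$

for some $C_0=C_0(\eta)\ge1$.

Take $c_\eta=1/(\eta C_0)$. Then $\Lambda\le2+c_\eta$ implies $\eta-\eta_*\le1/C_0$. Summing (7) over the fifteen pairs gives $\mathcal V(Rx,Rx')\le\mathcal V(x,x')-\eta S_6$. By (6), with $u=g(x)-g(x')$,

$$0\le\langle\bar u,x-x'\rangle\le\sigma(x,x')+\|W\|\bigl(\|u^\perp\|^2+\|\bar u\|^2\bigr)\le CS_6.$$

This proves (2). Since $R$ is $(2\eta-1)$-Lipschitz, $\sqrt{\mathcal V}$ is $C$-Lipschitz in each argument and

$$\|x-x'\|\le\sqrt{\mathcal V(x,x')}\le C\bigl(\|x-x'\|+\|x'-Rx'\|\bigr).\tag{11}$$

The last claim follows by iterating (2). □

### B.3 Proof of Theorem 4.6

**Step 1: The population run.** Let $x_t^\circ$ be the deterministic run that uses $\nabla F$ at every local step. In this step, $R$, $\Delta$ and $g$ refer to $\phi=\tau F$. Summing (2) with $x'=x^\star$, and using (8) and (11), gives

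$$\sum_{t\ge0}\bigl(F(x_t^\circ)-F(x^\star)\bigr)\le C.\tag{12}$$

We claim that for every integer $K\ge1$ there is a $t_0<2K$ with

$$\|x_{t_0+1}^\circ-x_{t_0}^\circ\|\le C/K.\tag{13}$$

Write $g_t=g(x_t^\circ)$. Apply (2) to consecutive iterates, and use (6), (11) and (9). For every $j$,

$$\sum_{t\ge j}\|g_t-g_{t+1}\|^2\le C\,\mathcal V(x_j^\circ,x_{j+1}^\circ)\le C\|\bar g_j\|^2\le C\bigl(\phi(x_j^\circ)-\phi^\star\bigr).$$

Let $\Psi_t\in[\phi^\star,\phi(x_t^\circ)]$ be the mean of $\phi$ over the local iterates $0\le h<H$ of round $t$. Convexity, (9) and Young's inequality give

$$\Psi_t-\Psi_{t+1}\ge\langle g_{t+1},\eta\bar g_t-W_0(g_t-g_{t+1})\rangle\ge\tfrac12\|\bar g_{t+1}\|^2-C\|g_t-g_{t+1}\|^2.$$

Summing yields $\sum_{t>j}\|\bar g_t\|^2\le C(\phi(x_j^\circ)-\phi^\star)$. By (12), the right side is at most $C/K$ for some $j<K$. One of the next $K$ indices then satisfies (13).

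**Step 2: A common round map.** From now on, $R$ and $\mathcal V$ refer to the round in which worker $m$ uses the function

$$\tilde F_m(x)=F_{\mathcal S_m}(x)-\langle\nabla F_{\mathcal S_m}(x^\star),x-x^\star\rangle$$

at every step. Each $\tilde F_m$ is minimized at $x^\star$, so $Rx^\star=x^\star$. Let $\tilde F$ be their average, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. At any deterministic point, $\|\nabla F_{\mathcal S_m}-\nabla F\|_{L^2}\le N^{-1/2}$. In particular, $\|\nabla F_{\mathcal S_m}(x^\star)\|_{L^2}\le N^{-1/2}$.

Because local gradient steps are nonexpansive, three comparisons from a common starting point follow.

- Between SGD and gradient descent on $F_{\mathcal S_m}$, each step adds at most $\eta_l^2$ to the mean squared distance. The endpoints differ by at most $\tau/\sqrt H$ in $L^2$.
- The endpoints of gradient descent on $F_{\mathcal S_m}$ and on $\tilde F_m$ differ by at most $\tau/\sqrt N$ in $L^2$.
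- The local iterates of the population run are deterministic. Its endpoint therefore differs from that of gradient descent on $\tilde F_m$ by at most $2\tau/\sqrt N$ in $L^2$.

Consequently,

$$\|x_{t+1}-Rx_t\|_{L^2}+\|x_{t+1}^\circ-Rx_t^\circ\|_{L^2}\le C\nu^{-1/2}.\tag{14}$$

**Step 3: Training excess.** Let $Y_t^2=\mathbb E\mathcal V(x_t,x^\star)$. By (2), (11), (14) and the Lipschitz property of $\sqrt{\mathcal V}$, we have $Y_t\le C(1+t\nu^{-1/2})$. Retaining the decrement in (2) and averaging (8) over workers gives

$$Y_{t+1}^2\le Y_t^2-c\,\mathbb E[\tilde F(x_t)-\tilde F(x^\star)]+CY_t\nu^{-1/2}+C\nu^{-1}.$$

Replacing $\tilde F$ by $F_{\mathcal S}$ changes the expectation by at most $Y_tN^{-1/2}$. Sum over $t<T$, and use convexity and $2\nu^{-1/2}\le1/T+T/\nu$. This proves (3).

**Step 4: Population excess.** Let $K=\lceil\ln\nu/(8\ln(2\eta))\rceil$, and take $t_0$ from (13). For $t\le t_0$, the Lipschitz bound on $R$ and (14) give

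$$\|x_t-x_t^\circ\|_{L^2}\le C(2\eta)^{2K}\nu^{-1/2}\le C\nu^{-1/4}\le C/K.$$

By (11), (13) and (14), it follows that $\mathbb E\mathcal V(x_{t_0},x_{t_0}^\circ)\le C/K^2$. In each later round, (2) and (14) show that $(\mathbb E\mathcal V(x_t,x_t^\circ))^{1/2}$ grows by at most $C\nu^{-1/2}$. Hence

$$\|\bar x_T-\bar x_T^\circ\|_{L^2}\le C\bigl(1/K+T\nu^{-1/2}\bigr).$$

Inequality (10) gives $F(\bar x_T)-F(x^\star)\le2(F(\bar x_T^\circ)-F(x^\star))+\|\bar x_T-\bar x_T^\circ\|^2$. Together with (12), this proves (4). □

### B.4 Proof of Theorem 4.7

Here constants depend only on $\eta$ and $\Lambda$. We regard complex spaces as real Euclidean spaces. Examples are uniform on $[2n]$, and the model is

$$x=(s,y,\mu)\in\mathbb R\times\mathbb C^{23n}\times\mathbb R^{2n}.$$

The coordinate $s$ is a clock, $\mu$ records which examples have been drawn, and $y$ carries the fingerprint.

Choose real unit vectors $\chi_A\in\mathbb R^{23n}$, one for each $A\subseteq[2n]$, with $|\langle\chi_A,\chi_{A'}\rangle|\le1/2$ for $A\ne A'$. Normalized random sign vectors work with positive probability, by Hoeffding's inequality and $2^{4n}e^{-23n/8}<1$.

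**Step 1: Parameters.** Set

$$\ell_0=\frac{\Lambda-2}{3w},\qquad\ell=\tau-\ell_0,\qquad\ell_1=\tau-2\ell_0,\qquad\kappa=\frac1{\ell_1}-\frac1\ell.$$

These lie between positive constants, since $\eta-1\le w\le\eta$. Also $\ell_1w=2+(\Lambda-2)/3$ and $\ell_1\le H$. Take $\lambda$ and $\rho$ from Lemma A.5.

Let $r>0$ be a scale, to be fixed in Step 5, and let $K_0=\lceil2(N/H)\ln(2n)\rceil$. Define $\delta$ and $\mu_*$ by

$$\mu_*=H\delta\,(\eta K_0+1/\ell_0),\qquad\sqrt{2n}\,(2+\eta\ell)\,\mu_*=r/H.$$

Put $\beta_{\max}=\ell\eta\delta/(16M)$. Let $K_1$ be the least positive integer with $|\rho|^{K_1}\eta\beta_{\max}/H\ge r$. Choose $\beta\in(0,\beta_{\max}]$ with $|\rho|^{K_1}\eta\beta/H=r$. These definitions imply

$$\beta\le\ell r/H,\qquad\eta\beta/H\le r/16.$$

The ratio $r/\beta_{\max}$ does not depend on $r$ and is bounded by a polynomial in $nH$. Therefore $K:=K_0+1+K_1\le C\bar K$.

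**Step 2: The amplitude.** Index local steps by $k=tH+h$ with $0\le h<H$, and put $k_0=K_0H$ and $J=KH$. Say that a sequence $(a_k)$ is *driven by* $(b_k)$ if $a_0=0$ and

$$a_{tH+h}=a_{tH}-\frac1H\sum_{j<h}b_{tH+j},\qquad a_{(t+1)H}=a_{tH}-\frac\eta H\sum_{j<H}b_{tH+j}.$$

Let $(a_k)_{k\le J}$ be driven by

$$b_k=\begin{cases}-\beta,&k=k_0,\\ \lambda a_k,&(K_0+1)H\le k<J,\\ 0,&\text{otherwise.}\end{cases}$$

The amplitude is zero through index $k_0$ and equals $\eta\beta/H$ after round $K_0$. Each later round multiplies it by $\rho$. Lemma A.5 gives

$$|a_k|\le|a_J|=r,\qquad|a_{(t+1)H}-a_{tH}|\le r/16.\tag{15}$$

Put $q_k=a_k-b_k/\ell$. The choice of $\lambda$ gives

$$\langle b_k,q_k\rangle=\kappa|b_k|^2\quad(k\ne k_0),\qquad\langle b_{k_0},q_{k_0}\rangle=-\beta^2/\ell.\tag{16}$$

For $k<J$, define

$$d_k=|q_{k+1}-q_k|+|b_{k+1}-b_k|+\frac rH\mathbf 1\{k\in\{k_0-1,k_0\}\}.$$

Let $\omega_k=w$ if $k$ is the last step of a round, and $\omega_k=1/H$ otherwise. In rounds $t>K_0$, we have $d_k\le Cr|\rho|^{t-K}\omega_k$. Before those rounds, only $d_{k_0-1}$, $d_{k_0}$ and $d_{k_0+H-1}$ can be nonzero, and each is at most $Cr\omega_k$. Since the $\omega_k$ sum to $\eta$ over a round,

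$$d_k\le Cr\omega_k,\qquad\sum_kd_k\le Cr.\tag{17}$$

**Step 3: The clock.** Let $\Gamma=(1+1/\kappa+9\ell)^{1/2}$. By (17), there is a constant $C_1\ge2$ such that $v_*=C_1r$ satisfies

$$\Gamma\sum_kd_k\le v_*,\qquad\Gamma(1+1/\ell)\,d_k\le v_*\omega_k/2.$$

Set $v_k=v_*+\Gamma\sum_{j\ge k}d_j\in[v_*,2v_*]$ for $k<J$, and $v_J=0$. Let $(s_k)$ be driven by $(-v_k)$. Then $s_{k+1}-s_k\ge v_*\omega_k$. Define vectors in $\mathbb R\times\mathbb C$ by

$$\hat G_k=(-v_k,b_k),\qquad\hat P_k=(s_k+v_k/\ell,\ q_k).$$

From index $k$ to $k+1$, the first coordinate of $\hat G$ increases by at least $\Gamma d_k$. The first coordinate of $\hat P$ increases by at least

$$v_*\omega_k-\frac{\Gamma d_k}\ell-\frac{v_*}\ell\mathbf 1\{k=J-1\}\ge\Gamma d_k,$$

where we used $\omega_{J-1}=w>2/\ell$. The second coordinates move by at most $d_k$. Thus, for all $k$ and $l$,

$$\langle\hat G_{k+1}-\hat G_k,\hat P_{l+1}-\hat P_l\rangle\ge(\Gamma^2-1)d_kd_l.\tag{18}$$

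Define $\phi_0=0$ and $\phi_{k+1}=\phi_k+\frac12\langle\hat G_k+\hat G_{k+1},\hat P_{k+1}-\hat P_k\rangle$. Let $D_{ij}$ be the sum of $d_k$ over $\min(i,j)\le k<\max(i,j)$. We claim that

$$E_{ij}:=\phi_i-\phi_j-\langle\hat G_j,\hat P_i-\hat P_j\rangle\ge\tfrac12(\Gamma^2-1)D_{ij}^2.\tag{19}$$

For $i>j$,

$$E_{ij}=\sum_{l=j}^{i-1}\Bigl\langle\sum_{k=j}^{l-1}(\hat G_{k+1}-\hat G_k)+\tfrac12(\hat G_{l+1}-\hat G_l),\ \hat P_{l+1}-\hat P_l\Bigr\rangle,$$

and (18) applies term by term. For $i<j$, the same identity holds with $i\le l<j$ and the inner sum over $l<k<j$.

**Step 4: One convex function realizes every run.** We apply Lemma A.4 with smoothness $\ell$ to the following triples, always with $\|\mu\|\le r/H$.

- For each $k\in\{0,\dots,J\}\setminus\{k_0\}$, each real unit vector $\chi$ and each $\mu$, take the point $(s_k,a_k\chi,\mu)$, the gradient $(-v_k,b_k\chi,0)$ and the value $\phi_k$.
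- For $k=k_0$ and each $\mu\in(\eta\delta/M)\mathbb Z_{\ge0}^{2n}$, let $\chi=\chi_{\operatorname{supp}\mu}$. Take the point $(s_k,0,\mu)$, the gradient $(-v_k,b_k\chi,\ell\mu/2)$ and the value $\phi_k+\ell\|\mu\|^2/8$.

For triples labeled $(i,\chi,\mu)$ and $(j,\chi',\mu')$, the quantity in Lemma A.4 equals

$$E_{ij}+\bigl(1-\langle\chi,\chi'\rangle\bigr)\langle b_j,q_i\rangle+Z,$$

where $Z$ collects the memory terms. Note that $0\le1-\langle\chi,\chi'\rangle\le2$ and $|q_i-q_j|\le D_{ij}$. There are three cases.

1. *$j\ne k_0$.* Here $Z\ge0$. By (16), $\langle b_j,q_i\rangle\ge\kappa|b_j|^2-|b_j|D_{ij}\ge-D_{ij}^2/(4\kappa)$. The total is at least $E_{ij}-D_{ij}^2/(2\kappa)\ge0$.
2. *$j=k_0\ne i$.* Here $D_{ij}\ge r/H$. We have $Z=\ell\|\mu'\|^2/8-\ell\langle\mu',\mu\rangle/2\ge-\ell D_{ij}^2/2$. Also $\langle b_j,q_i\rangle\ge-\beta^2/\ell-\beta D_{ij}\ge-2\ell D_{ij}^2$. The total is at least $E_{ij}-9\ell D_{ij}^2/2\ge0$.
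3. *$i=j=k_0$.* If $\mu=\mu'$, the total is zero. Otherwise $Z=\ell\|\mu-\mu'\|^2/8\ge\ell(\eta\delta/M)^2/8\ge2\beta^2/\ell$, which suffices by (16).

We obtain a convex, $\ell$-smooth, $Cr$-Lipschitz function $\Phi$ with the prescribed gradients. Every point with index $J$ has zero gradient and is therefore a minimizer. Add a constant so that $\min\Phi=0$. Averaging the points for $\chi$ and $-\chi$ shows that $\Phi(s_J,0,\mu)=0$ whenever $\|\mu\|\le r/H$.

**Step 5: The loss.** Let $\psi:\mathbb R\to[0,\infty)$ vanish on $[\mu_*,\infty)$ and have derivative $\psi'(u)=-\min\{H\delta,\ell_0(\mu_*-u)_+\}$. Let $\varphi(u)=\ell_0\int_0^u\min\{z,r\}\,dz$. Define the closed convex sets

$$Q_\xi=\{y:|\chi_A^\top y|\le r/2\text{ for every }A\not\ni\xi\}$$

and the loss

$$f(x;\xi)=\frac1\tau\Bigl[\Phi(s,y,\mu)+\psi(\mu_\xi)+\varphi\bigl(\operatorname{dist}(y,Q_\xi)\bigr)\Bigr].$$

The last term in brackets is a Moreau envelope of $\ell_0r\operatorname{dist}(\cdot,Q_\xi)$, so it is convex and $\ell_0$-smooth. The same holds for $\psi$, which acts on different coordinates. Since $\ell+\ell_0=\tau$, the loss is nonnegative, convex and $1$-smooth. It is also $Cr$-Lipschitz.

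Every loss vanishes at $x^\star=(s_J,0,\mu_*\mathbf 1)$, and $\|x^\star\|\le2\eta v_*K+r\le Cr\bar K$. Taking $r=c/\bar K$ with $c$ small enough gives Assumption 4.1.

**Step 6: The trajectory.** The probability that some training position is not drawn during the first $K_0$ rounds is at most $ne^{-HK_0/N}\le1/(4n)$. Suppose that all positions are drawn, and let $A$ be the set of values in the training data. We show by induction that at index $k\le J$, every worker has $(s,y)=(s_k,a_k\chi_A)$ and $\|\mu\|\le r/H$.

A local step subtracts $1/H$ times the gradient of the bracket defining $f$. For $\xi\in A$, the packing property and (15) give $a_k\chi_A\in Q_\xi$. The distance term therefore contributes no gradient.

Before index $k_0$, all memory coordinates are at most $\eta\delta HK_0$, so each draw of $\xi$ adds exactly $\delta$ to the worker's coordinate $\mu_\xi$. At index $k_0$, the common memory is $\eta\delta/M$ times the vector of draw counts. Its support is $A$, so $\Phi$ supplies the seed in direction $\chi_A$.

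During round $K_0$ and after its server step,

$$|\mu_\xi|\le(1+\eta\ell)\mu_*+\eta H\delta\le(2+\eta\ell)\mu_*.$$

In every later round, a memory coordinate stays fixed if it starts at or above $\mu_*$. Otherwise it increases by at most $\eta H\delta$. The displayed bound therefore persists, and it implies $\|\mu\|\le r/H$. At every step the gradient of $\Phi$ is thus the prescribed one, which completes the induction.

From round $K$ on, the same argument shows that $\nabla\Phi=0$ and $(s,y)=(s_J,a_J\chi_A)$. Only $\psi$ then contributes to the training loss, so

$$F_{\mathcal S}(x_t)\le\frac{H\delta(3+\eta\ell)\mu_*}\tau\le\frac{Cr^2}n\qquad(t\ge K).$$

**Step 7: The population risk.** Let $x=\sum_t\pi_tx_t=(\bar s,\bar a\chi_A,\bar\mu)$ be a convex combination of server iterates. Define its mean lag by $U=\sum_t\pi_t(K-t)_+$.

If $U\le4$, then (15) gives $|\bar a|\ge3r/4$. A fresh example lies outside $A$ with probability at least $1/2$. For such an example, $\operatorname{dist}(\bar a\chi_A,Q_\xi)\ge r/4$. Hence $F(x)\ge\ell_0r^2/(64\tau)$.

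If $U>4$, then $s_J-\bar s\ge4\eta v_*$, because each of the first $K$ rounds advances the clock by at least $\eta v_*$. Let $j=(K-1)H$, which differs from $k_0$. Since $s_J-s_j\le2\eta v_*$, we have $s_j-\bar s\ge2v_*$. The tangent inequality at $x_{K-1}$ and $\Phi\ge0$ give

$$\tau F(x)\ge\Phi(x)\ge v_j(s_j-\bar s)-|b_j|\,|\bar a-a_j|\ge2v_*^2-2r^2\ge6r^2.$$

In both cases $F(x)\ge cr^2$. Substituting $r=c/\bar K$ completes the proof. □
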